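\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\us}{u_\star}
\newcommand{\vs}{v_\star}
\newcommand{\Xs}{X_\star}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Randomly Initialized Alternating Least Squares at the Degrees-of-Freedom Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many Gaussian measurements Alternating Least Squares (ALS) needs to recover a low-rank matrix quickly from a random initialization, without resampling. For a rank-one matrix with side lengths $n\ge d$, Lee and St\"oger proved that of the order of $n\log^4 n$ measurements suffice. We reduce this number to $n+Cn^{2/3}(d\log(en/d))^{1/3}$. This is $O(n)$ for every shape, and it is $1+o(1)$ times the number of degrees of freedom whenever $n/d\to\infty$. The leading constant one is also attained at every fixed rank $r$. For small $\gamma>0$ and $n/d$ above a constant, ALS reaches relative error $\varepsilon$ from $(1+\gamma)rn$ measurements in $O(\log(d/\varepsilon))$ iterations. The constants depend on $r$ and $\gamma$, but not on the condition number. Near these thresholds the measurement operator has no restricted isometry property. Our proofs rest instead on a uniform description of the ALS map and of its derivative.
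\end{abstract}

\section{Introduction}

\subsection{Alternating minimization and low-rank matrix recovery}

In matrix sensing, a matrix $\Xs\in\R^{n_1\times n_2}$ of rank at most $r$ has to be found from $m$ linear measurements $y=\A(\Xs)$. Alternating Least Squares (ALS) writes the unknown as $UV^\top$, where both factors have $r$ columns, and minimizes the squared residual over one factor at a time \cite{HH,JNS}. The method has no step size, and it is usually started at a random point.

Lee and St\"oger \cite{LS} gave the first fast convergence guarantee for this way of running ALS. For Gaussian measurements and $r=1$, they showed that
\begin{equation}\label{eq:LS}
m\gtrsim \max(n_1,n_2)\log^4 n_2
\end{equation}
measurements yield accuracy $\varepsilon$ after $O(\log(n_2/\varepsilon)/\log\log n_2)$ iterations. They asked whether the logarithmic factors can be removed and whether higher ranks can be treated.

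The natural benchmark is the dimension $r(n_1+n_2-r)$ of the manifold of rank-$r$ matrices. With fewer measurements, a generic rank-$r$ matrix is not determined by the data. We ask how close randomly initialized ALS comes to this number, including the leading constant.

\subsection{Our contribution}

We show that ALS reaches the degrees-of-freedom limit when one side of the matrix is much longer than the other. Put
\[
n=\max(n_1,n_2),\qquad d=\min(n_1,n_2),\qquad D=d\log(en/d),
\]
and note that $\max(d,\log n)\le D\le n$.

In rank one we replace \eqref{eq:LS} by $m\ge n+Cn^{2/3}D^{1/3}$. This removes the logarithms for all shapes, and it gives the optimal leading constant as soon as $n/d\to\infty$, however slowly. The bound on the number of iterations is explicit over the whole range of $m$.

For fixed rank $r$ and small fixed $\gamma>0$, we prove convergence in logarithmically many iterations from $(1+\gamma)rn$ measurements, provided that $n/d$ exceeds a constant. Neither the number of measurements nor the number of iterations depends on the singular values of $\Xs$, and $r$ may overestimate the rank. Both results concern the unmodified algorithm, with the same measurements in every step.

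\section{Problem formulation}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\ip{\cdot,\cdot}$ for the corresponding inner products, $\|\cdot\|$ for the operator norm, and $\col$ for the column space. Let $A_1,\dots,A_m\in\R^{n_1\times n_2}$ have independent $\mathcal N(0,1)$ entries, and set
\[
\A(X)=m^{-1/2}\big(\ip{A_i,X}\big)_{i=1}^m,\qquad y=\A(\Xs).
\]
Here $\Xs\neq0$ is a fixed matrix of rank at most $r<d$. Let $V_0\in\R^{n_2\times r}$ be a standard Gaussian matrix independent of $\A$. For $t\ge0$, ALS computes
\begin{equation}\label{eq:als}
U_{t+1}=\argmin_U|y-\A(UV_t^\top)|,\qquad
V_{t+1}=\argmin_V|y-\A(U_{t+1}V^\top)|.
\end{equation}
Orthonormalizing a factor changes neither the column spaces of the iterates nor the products $U_{t+1}V_t^\top$. For $r=1$ we use lower-case letters. In that case \eqref{eq:als} is equivalent to Algorithm~1 of \cite{LS} with $v_0$ uniform on the sphere.

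\section{Main results}

\begin{theorem}[Rank one]\label{thm:one}
There is an absolute constant $C$ with the following property. Let $r=1$, $\Xs=\us\vs^\top$ and $\eta\in(0,1/2]$. Assume that
\begin{equation}\label{eq:samples}
m\ge n+Cn^{2/3}D^{1/3}.
\end{equation}
Then, with probability at least $1-\eta-Ce^{-D}$, for all $\varepsilon\in(0,1)$ and all
\begin{equation}\label{eq:iterations}
t\ge C\left(1+\frac{\log(d/\eta)}{\log\big(1+\frac{(m-n)^2}{mn}\big)}+\frac{\log(1/\varepsilon)}{\log(m/n)}\right)
\end{equation}
we have $\max\{\sin\angle(u_t,\us),\ \sin\angle(v_t,\vs)\}\le\varepsilon$.
\end{theorem}

Theorem~\ref{thm:one} contains the main theorem of \cite{LS}. Indeed, \eqref{eq:LS} implies \eqref{eq:samples} and makes both denominators in \eqref{eq:iterations} at least of order $\log\log n_2$, and one can take $\eta=1/d$. At the other end of the range, let $m=(1+\gamma)n$ with $C(D/n)^{1/3}\le\gamma\le1$. Then the number of iterations is
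\[
\underbrace{O\big(\gamma^{-2}\log(d/\eta)\big)}_{\text{Phase 1}}+\underbrace{O\big(\gamma^{-1}\log(1/\varepsilon)\big)}_{\text{Phase 2}}.
\]
Both powers of $\gamma$ are necessary, see Remark~\ref{rem:lower}.

\begin{theorem}[Fixed rank, arbitrary spectrum]\label{thm:r}
For every $r$ there is $\gamma_0>0$, and for every $\gamma\in(0,\gamma_0)$ there is $M=M(r,\gamma)$, such that the following holds. Let $\Xs$ have rank at most $r$, let $\eta\in(0,1/2]$, and assume that
\[
n_1\ge Mn_2,\qquad (1+\gamma)rn_1\le m\le(1+\gamma_0)rn_1 .
\]
Then, with probability at least $1-\eta-Me^{-D}$, for all $\varepsilon\in(0,1)$,
\[
|U_{t+1}V_t^\top-\Xs|\le\varepsilon|\Xs|\qquad\text{whenever}\quad t\ge M\log\frac{n_2}{\eta\varepsilon}.
\]
\end{theorem}

Since $rn\le r(n_1+n_2-r)$, the leading terms $n$ and $rn_1$ in the two theorems cannot be multiplied by a constant smaller than one, for any algorithm. Theorem~\ref{thm:r} is less quantitative than Theorem~\ref{thm:one}. Its constant $M$ is large, and the random start is placed on the shorter factor. Its proof also needs the upper bound on $m$, which can always be met by discarding measurements.

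\section{Related work and discussion}

\textbf{Alternating Least Squares:} Jain, Netrapalli and Sanghavi \cite{JNS} analyzed ALS from a spectral initialization under the restricted isometry property (RIP). Their requirement depends on the condition number, and they remove this dependence for a stagewise variant. In rank one, $O(n)$ measurements suffice with a spectral start \cite{JNS,LWB}. For random starts, the closest work is \cite{LS}. We keep its division into two phases, but we do not use its auxiliary sequences. Results on the almost sure avoidance of saddle points \cite{LPP,LZT} give no rate.

For rank-one measurement matrices, Chandrasekher, Lou and Pananjady \cite{CLP} obtained sharp predictions for randomly initialized ALS with fresh samples in each step. They stress that the relevant deterministic recursion differs from the infinite-sample one, which is also the case here. Okajima and Takahashi \cite{OT} studied that model without resampling by the replica method.

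\textbf{Sample thresholds:} Nuclear norm minimization succeeds with $O(rn)$ measurements \cite{CP}. For small relative rank its phase transition lies near $2r(n_1+n_2+\sqrt{n_1n_2})$ \cite{DGM}, which exceeds $2rn$ at every aspect ratio. Romanov and Gavish \cite{RG} observed transitions close to the degrees of freedom for a message passing algorithm. St\"oger and Zhu \cite{SZ} proved a bound linear in $r$ for spectrally initialized gradient descent, with a factor that depends on the condition number. If $m<(r+1)n$, the kernel of $\A$ contains a nonzero matrix of rank at most $r+1$. Hence the RIP of order $2r$ fails with every constant below one, and arguments based on it cannot reach our thresholds.

\textbf{Techniques:} Eliminating one factor from the loss is the variable projection idea of Golub and Pereyra \cite{GP}. To show that few starting points stay near a saddle, we compare two trajectories that differ in an unstable direction. This idea is taken from Jin et al.\ \cite{Jin}, who used it for perturbed gradient descent. We implement it with invariant cones, a standard tool of hyperbolic dynamics \cite{KH}.

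\section{Proof ideas and normal equations}

\subsection{Notation}

We assume $|\Xs|=1$, and $|\us|=|\vs|=1$ in rank one. By transposing, we may assume that $\Xs\in\R^{n\times d}$. In Theorem~\ref{thm:one} the random start may then lie in $\R^d$ or in $\R^n$, and Lemma~\ref{lem:seed} covers both cases. Set
\[
k=m-rn,\qquad \beta=\frac km,\qquad \mu=1-\beta,\qquad \nu=\frac nk=\frac{\mu}{r\beta},\qquad \delta=\sqrt{\frac Dk}.
\]
Most of the work takes place under the condition
\begin{equation}\label{eq:A}
rn<m\le C_1rn,\qquad r\mu\beta\le\tfrac14,\qquad \delta\le c_0\beta .
\end{equation}
The middle inequality is automatic for $r=1$. The absolute constant $C_1$ is fixed in Section~\ref{sec:finish}, and $c_0$ is sufficiently small. The constants $c,C$ and those in $O(\cdot)$ depend only on $r$ and $C_1$. Under \eqref{eq:A} we have $\nu\asymp1/\beta$ and $\sqrt{D/n}\asymp\sqrt{D/m}=\delta\sqrt\beta$.

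The reduced loss
\[
f(V)=\tfrac12\min_U|y-\A(UV^\top)|^2
\]
depends only on $\col V$ and does not increase along the iteration. We write $B_V$ for the map $U\mapsto\A(UV^\top)$ and $B_V^+$ for its pseudoinverse.

\subsection{First-order conditions}\label{sec:normal}

Let $V^\top V=I$ and define
\[
P=I-VV^\top,\qquad Y=\Xs V,\qquad R=\Xs P,\qquad \rho=|R|.
\]
If $\rho=0$, the next step recovers $\Xs$. Otherwise put
\begin{equation}\label{eq:Z}
E=R/\rho,\qquad \xi=\A(E),\qquad Z=B_V^+\xi,\qquad \omega=\xi-B_VZ .
\end{equation}
When $B_V$ is injective, the first half-step and its residual are
\begin{equation}\label{eq:U}
U=Y+\rho Z,\qquad w=y-\A(UV^\top)=\rho\,\omega .
\end{equation}
For the second half-step we use coordinates adapted to the singular values of $U$. Let
\[
K=Y^\top Y,\quad \tau=\nu\rho^2,\quad \Lambda=(I+K/\tau)^{1/2},\quad
\hat U=\frac{U\Lambda^{-1}}{\sqrt\tau},\quad a=\frac{R^\top Y\Lambda^{-1}}{\tau}.
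\]
Whatever the spectrum of $\Xs$, we have
\begin{equation}\label{eq:scale}
\|\Lambda^{-1}\|\le1,\qquad \|Y\Lambda^{-1}\|\le\sqrt\tau,\qquad |a|\le\nu^{-1/2}.
\end{equation}
Define $\Cop\Delta=\A(\hat U\Delta^\top)$ for $\Delta\in\R^{d\times r}$. By the normal equations, the next iterate is
\begin{equation}\label{eq:V}
V^+=V+\Delta\Lambda^{-1},\qquad \Delta=H^{-1}g,\qquad H=\Cop^*\Cop,\qquad g=\Cop^*w/\sqrt\tau .
\end{equation}
Since $w$ is orthogonal to the range of $B_V$, the matrix $g$ lies in $T_V=\{h\in\R^{d\times r}:V^\top h=0\}$. We also write $P$ for the projection $\Delta\mapsto P\Delta$ onto $T_V$, and we set
\[
f_V(h)=f(V+h\Lambda^{-1})/\tau,\qquad h\in T_V .
\]
In rank one we write $\lambda=\ip{v,\vs}$ and $s=\rho=\sqrt{1-\lambda^2}$. Then
\begin{equation}\label{eq:q}
q:=\tau\Lambda^2=\lambda^2+\nu s^2,\qquad |a|^2=\frac{\lambda^2}{\nu q}.
\end{equation}
For $x\in\R^d$, the components along and orthogonal to $\vs$ are denoted by $x^\parallel$ and $x^\perp$.

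\subsection{The dynamics near the threshold}

This subsection is informal and is not used in the proofs. Let $r=1$ and let $\beta$ be small. The noise $sZ$ in \eqref{eq:U} has squared norm about $\nu s^2$, so at first it is much larger than the signal. However, it is almost orthogonal to $\us$, and its main effect is to shorten the next step: $v^+\approx v+(\beta\lambda/q)P\vs$. A small correlation $\lambda$ should therefore grow by the factor $1+\beta/\nu=1+(m-n)^2/(mn)$.

The error in this approximation can exceed the drift at a random start. We therefore follow the difference of two trajectories, which only requires an estimate of the derivative of the ALS map. Near $\lambda=0$, the Hessian of $f$ is $-\beta\vs\vs^\top$ up to an error of order $\delta$. The requirement $\delta\ll\beta$ is condition \eqref{eq:samples}.

In higher rank the trajectory may pass several saddle points. For small $\beta$, one step distorts the adapted coordinates by at most a constant factor. Enough randomness thus survives $t$ steps to leave the next saddle in $O(t+\log(d/\varepsilon))$ further steps. The number of such delays is bounded in terms of $r$ and $\gamma$.

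\section{Proof of Theorem~\ref{thm:one}}

\subsection{Concentration inequalities}

The first lemma is a standard form of the RIP, cf.\ \cite[Theorem 2.3]{CP}. It follows from Bernstein's inequality and a net of constant mesh for each of the four factors of $X$ and $X'$.

\begin{lemma}\label{lem:rip}
If $m\ge n$, then with probability at least $1-2e^{-n}$ all rank-one matrices $X,X'$ satisfy
\begin{equation}\label{eq:rip}
|\ip{\A(X),\A(X')}-\ip{X,X'}|\le\delta'|X||X'|
\end{equation}
with $\delta'=C\sqrt{n/m}$, where $C$ is absolute.
\end{lemma}

Under \eqref{eq:A} we use only its consequence $|\A(X)|\le C|X|$ for matrices of rank at most $4r$. The next two lemmas take the place of the RIP. They are proved in Appendix~\ref{app:conc}. Fix an $r$-dimensional subspace $\mathcal U\supseteq\col\Xs$ of $\R^n$, with orthogonal projection $P_{\mathcal U}$. Call $(V,E)$ \emph{admissible} if $V^\top V=I$, $\col E\subseteq\mathcal U$, $EV=0$ and $|E|=1$. For such a pair define $\xi,Z,\omega$ by \eqref{eq:Z}, and let
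\[
\mathcal T=\{T\in\R^{n\times d}:\ \col T\subseteq\mathcal U+\col Z,\ \ip{T,ZV^\top}=0\}.
\]

\begin{lemma}\label{lem:uniform}
Assume \eqref{eq:A}. With probability at least $1-Ce^{-D}$, all admissible pairs satisfy $\|B_V^+\|\le C/\beta$ and
\begin{gather}
|\omega|^2=\beta(1+O(\delta)),\qquad Z^\top Z=\nu(I+O(\delta)),\qquad |P_{\mathcal U}Z|=O(\delta),\label{eq:u1}\\
|\A(T)|^2=(1+O(\delta))|T|^2,\qquad \ip{\A(T),\omega}=\beta\ip{T,E}+O(\delta\beta|T|)\qquad(T\in\mathcal T).\label{eq:u2}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:hessian}
Assume \eqref{eq:A} and $r=1$, and let $u(x)=B_x^+y$. With probability at least $1-Ce^{-D}$, for all unit vectors $v$ with $|\lambda|\le1/2$ and all unit vectors $h\perp v$,
\[
|\dd u(v)h|\le C/\beta,\qquad \ip{h,\nabla^2f(v)h}=-\beta\ip{h,\vs}^2+O(\beta\lambda^2+\delta).
\]
\end{lemma}

Whenever \eqref{eq:A} is assumed, we work on the events of these lemmas. They have the following deterministic consequences, proved in Appendix~\ref{app:step}.

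\begin{lemma}\label{lem:step}
Assume \eqref{eq:A}. For every $V$ with $V^\top V=I$ and $\rho>0$,
\begin{gather}
f(V)=\tfrac12\beta\rho^2(1+O(\delta)),\qquad \hat U^\top\hat U=I+O(\delta),\qquad g=\beta a+O(\delta\beta^{3/2}),\label{eq:s1}\\
\|H^{-1}\|\le C/\beta,\qquad \|H^{-1}P\|\le C,\qquad PH^{-1}P=P+O\big((|a|^2+\delta)/\beta\big),\label{eq:s2}\\
f(V^+)\le\big(1-c|g|^2/\beta^2\big)f(V).\label{eq:descent}
\end{gather}
In particular $|\Delta|\le C|g|\le C\beta^{3/2}$. If $r=1$ or $\beta\le c$, then $V^+$ has full column rank.
\end{lemma}

Now replace $V$ by $V+h\Lambda^{-1}$ with $h\in T_V$, keeping $\Lambda$ and $\tau$ fixed. Let $U(h)$ and $w(h)$ be the resulting least-squares solution and residual, and form $\hat U(h),H(h),g(h),\Delta(h)$ as before. The next iterate is then $V+(h+\Delta(h))\Lambda^{-1}$.

\begin{lemma}\label{lem:derivative}
In the setting of Lemma~\ref{lem:step}, let a dot denote the derivative at $0$ in a unit direction $h\in T_V$, and put $\epsilon_h=(1+|\dot U|/\sqrt\tau)|g|$. Then
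\[
P\dot\Delta=-PH^{-1}P\,\nabla^2f_V(0)h+O(\epsilon_h),\qquad
|\dot\Delta|\le C\beta^{-1}\big(\|\nabla^2f_V(0)\|+\epsilon_h\big).
\]
\end{lemma}

\subsection{Phase 1: Leaving the equator}

For the rest of this section let $r=1$ and assume \eqref{eq:samples}. We may also assume $\eta\ge e^{-D}$. The next two lemmas do not require \eqref{eq:A}. Their proofs are in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:half}
Let $\mathcal S\subseteq\R^n$ be a subspace containing $\us$. Suppose that \eqref{eq:rip} holds with some $\delta'\le1/2$ for all rank-one matrices with columns in $\mathcal S$. Define $F(u)=|u|^2\argmin_v|y-\A(uv^\top)|$ and $F(0)=0$. Then $u\mapsto F(u)-\Xs^\top u$ is $C\delta'$-Lipschitz on $\mathcal S$ and vanishes on $\R\us$. The same holds with the two factors exchanged.
\end{lemma}

\begin{lemma}\label{lem:seed}
There are a random curve $x:\R\to\R^d$ and a standard normal variable $\alpha_0$, independent of the pair $(\A,x)$, such that the first iterate in $\R^d$ is proportional to $x(\alpha_0)$. With probability at least $1-2\eta$, all $\alpha,\tilde\alpha\in[-1/\eta,1/\eta]$ satisfy
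\begin{equation}\label{eq:seed}
|x(\alpha)-x(\tilde\alpha)-(\alpha-\tilde\alpha)\vs|\le\tfrac14|\alpha-\tilde\alpha|,\qquad |x(\alpha)|\le C\sqrt d/\eta .
\end{equation}
\end{lemma}

We count time from this first iterate, which shifts $t$ by at most one. Let $\lambda_t$ and $s_t$ be the values of $\lambda$ and $s$ at time $t$. We fix a small absolute constant $c_1$, and then take $c_0\le c\,c_1^2$ in \eqref{eq:A}.

\begin{proposition}\label{prop:one}
Assume \eqref{eq:A}. With probability at least $1-C\eta$ there is a time $\hat t\le C\beta^{-2}\log(d/\eta)$ at which
\[
|\lambda_{\hat t}|\ge\max\{c_1\sqrt\beta,\ c\eta^2/\sqrt d\}.
\]
\end{proposition}

\begin{proof}
For $x\ne0$ let $\Phi(x)$ be the ALS update of $x$, rescaled to have norm $|x|$. This map is positively homogeneous of degree one. Put $b=\beta/\nu\asymp\beta^2$. We first claim that
\begin{equation}\label{eq:lin}
\|\dd\Phi(x)-I-b\,\vs\vs^\top\|\le b/10\qquad\text{if }|x^\parallel|\le2c_1\sqrt\beta\,|x|.
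\end{equation}
It suffices to take a unit vector $x=v$. By \eqref{eq:q}, $q=\nu(1+O(\lambda^2))$ and $|a|\le Cc_1\beta^{3/2}$. Hence $|g|\le Cc_1\beta^{5/2}$ by \eqref{eq:s1}. For a unit vector $h\perp v$, Lemma~\ref{lem:hessian} gives $|\dot U|/\sqrt\tau\le C\beta^{-1/2}$, so $\epsilon_h\le Cc_1\beta^2$. It also gives
\[
-\nabla^2f_v(0)h=-q^{-1}P\nabla^2f(v)h=b\ip{\vs,h}\vs+O(c_1\beta^2).
\]
Since $PH^{-1}P=P+O(c_1)$, Lemma~\ref{lem:derivative} yields $P\dot\Delta=b\ip{\vs,h}\vs+O(c_1\beta^2)$ and $|\dot\Delta|\le C$. Before rescaling, the update has value $v+O(|g|)$ and derivative $h+\dot\Delta$ in direction $h$. Therefore
\[
\dd\Phi(v)h=h+P\dot\Delta+O(|g|).
\]
In the radial direction, $\dd\Phi(v)v=\Phi(v)=v+O(|g|)$, while $b\,\vs\vs^\top v=O(c_1\beta^2)$. This proves \eqref{eq:lin} for small $c_1$.

Consider the band $\mathcal B=\{x\neq0:|x^\parallel|\le c_1\sqrt\beta|x|\}$ and the cone $\mathcal K=\{h:|h^\perp|\le|h^\parallel|\}$. Let $x,\tilde x\in\mathcal B$ with $h=x-\tilde x\in\mathcal K$. Then $|h|\le3c_1\sqrt\beta\max(|x|,|\tilde x|)$. Every point of the segment from $x$ to $\tilde x$ thus has norm at least $\frac12\max(|x|,|\tilde x|)$, and \eqref{eq:lin} applies along the segment. For $h_+=\Phi(x)-\Phi(\tilde x)$ we obtain
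\[
|h_+^\parallel|\ge(1+4b/5)|h^\parallel|,\qquad |h_+^\perp|\le(1+b/5)|h^\parallel| .
\]
In particular $h_+\in\mathcal K$.

Condition on $\A$ and on a curve satisfying \eqref{eq:seed}. Suppose that the orbits of $x(\alpha)$ and $x(\tilde\alpha)$, where $|\alpha|,|\tilde\alpha|\le1/\eta$, both stay in $\mathcal B$ up to time $t$. Their difference starts in $\mathcal K$, and $\Phi$ preserves norms. Hence
\[
\tfrac34(1+4b/5)^t|\alpha-\tilde\alpha|\le C\sqrt d/\eta .
\]
For $t=\lceil C\beta^{-2}\log(d/\eta)\rceil$, the set of such $\alpha$ has diameter at most $\eta$. The variable $\alpha_0$ has a bounded density and $\mathbb P(|\alpha_0|>1/\eta)\le\eta$. So the orbit leaves $\mathcal B$ by this time with probability at least $1-C\eta$. Let $\hat t$ be the first time at which it is outside $\mathcal B$.

By \eqref{eq:seed}, the function $\alpha\mapsto\ip{x(\alpha),\vs}$ has slope at least $3/4$. Thus $|x(\alpha_0)^\parallel|\ge\eta$, and hence $|\lambda_0|\ge c\eta^2/\sqrt d$, with probability at least $1-C\eta$. Finally, $|\lambda_{\hat t}|\ge|\lambda_0|$ by the definition of $\hat t$.
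\end{proof}

\subsection{Phase 2: Linear convergence by descent}

\begin{proposition}\label{prop:two}
Assume \eqref{eq:A} and $|\lambda_{\hat t}|\ge c_1\sqrt\beta$. Then both sines in Theorem~\ref{thm:one} are at most $\varepsilon$ whenever
\[
t-\hat t\ge C\beta^{-2}\log(2/|\lambda_{\hat t}|)+C\beta^{-1}\log(1/\varepsilon).
\]
\end{proposition}

\begin{proof}
The sequence $z_t=2f(v_t)/\beta$ is nonincreasing. By \eqref{eq:s1} we have $z_t=s_t^2(1+O(\delta))$, and so $1-z_t=\lambda_t^2+O(\delta)$. Since $\delta\le c\,c_1^2\beta$, it follows for all $t\ge\hat t$ that
\[
1-z_t\ge\lambda_{\hat t}^2/2,\qquad \lambda_t^2\ge(1-z_t)/2\ge c_1^2\beta/4 .
\]
At these times \eqref{eq:q} gives $|a|\ge c\,c_1\beta^{3/2}$, so $|g|\ge\beta|a|/2$ by \eqref{eq:s1}. Now \eqref{eq:descent} and \eqref{eq:q} imply
\[
z_{t+1}\le z_t\left(1-\frac{c\beta^2(1-z_t)}{\beta+z_t}\right).
\]
While $z_t\ge1/2$, the quantity $1-z_t$ grows by a factor $1+c\beta^2$ in each step. While $\beta\le z_t\le1/2$, each step lowers $z_t$ by at least $c\beta^2$. After that, $z_{t+1}\le(1-c\beta)z_t$. Because $\beta^{-1}\log(1/\beta)\le\beta^{-2}$, we reach $s_t\le c\varepsilon\sqrt\beta$ within the stated time. For the other factor, \eqref{eq:U} and \eqref{eq:u1} give $\sin\angle(u_{t+1},\us)\le s_t|Z|/|\lambda_t|\le Cs_t/\sqrt\beta$.
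\end{proof}

\begin{remark}\label{rem:lower}
By \eqref{eq:q} and Lemma~\ref{lem:step}, one step moves $v$ by at most
\[
C|g|/\Lambda\le C\beta s\big(|\lambda|/q+\delta/\sqrt q\big).
\]
This is always $O(\beta s)$, and it is $O(\beta^2)$ if $s\ge1/2$. For small $\beta$, going from $s\ge3/4$ to $s\le\varepsilon\le1/4$ therefore takes at least $c\beta^{-2}+c\beta^{-1}\log(1/\varepsilon)$ steps.
\end{remark}

\subsection{Finishing the proof of Theorem~\ref{thm:one}}\label{sec:finish}

Suppose first that $m>C_1n$, and work on the event of Lemma~\ref{lem:rip}. Compose the two maps of Lemma~\ref{lem:half}. Up to scaling, a full step is then $x_{t+1}=x_t^\parallel+\mathcal E(x_t)$, where $\mathcal E$ vanishes on $\R\vs$ and has Lipschitz constant $\delta_1=C\sqrt{n/m}$. This $C$ does not depend on $C_1$. We fix $C_1$ so that $4\delta_1\le(n/m)^{1/4}\le1/2$.

A difference of two orbits that lies in $\mathcal K$ stays in $\mathcal K$, and its parallel part shrinks by at most a factor $2$ per step. On the other hand, $|x_{t+1}^\parallel|\le|x_{t+1}^\perp|$ implies $|x_{t+1}|\le2\delta_1|x_t|$. Consider the $\alpha\in[-1/\eta,1/\eta]$ for which the orbit of $x(\alpha)$ satisfies $|x^\parallel|\le|x^\perp|$ up to time $t$. By \eqref{eq:seed}, they form a set of diameter at most $C(4\delta_1)^t\sqrt d/\eta$. With probability at least $1-C\eta$, we therefore have $|x_t^\perp|<|x_t^\parallel|$ for some
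\[
t\le C+C\log(d/\eta)/\log(m/n).
\]
From then on, $|\mathcal E(x)|\le\delta_1|x^\perp|$ shows that $\tan\angle(x_t,\vs)$ shrinks in absolute value by a factor $2\delta_1$ per step. By Lemma~\ref{lem:half}, the angle of the other factor obeys the same bound. This gives \eqref{eq:iterations}, because $1+(m-n)^2/(mn)\le m/n$.

Now let $m\le C_1n$. The inequality $\delta\le c_0\beta$ is equivalent to $m^2D\le c_0^2k^3$, so \eqref{eq:samples} implies \eqref{eq:A}. The two denominators in \eqref{eq:iterations} are at most $C_1\beta^2$ and $C_1\beta$. Propositions~\ref{prop:one} and~\ref{prop:two} thus give the claim. In both cases we finally replace $\eta$ by $\eta/C$. \qed

\section{Proof of Theorem~\ref{thm:r}}

We take $\gamma_0$ small in terms of $r$, and we note that $\gamma/2\le\beta\le\gamma_0$. The letter $M$ and the symbol $O_\gamma(\cdot)$ refer to constants that depend on $r$ and $\gamma$ and may change from line to line. We choose $\zeta>0$ small in terms of $r$ and $\gamma$. We then take $n/d$ so large that $\delta\le\min(\zeta^3,c_0\beta)$. In particular \eqref{eq:A} holds. Fix $\A$ in the events of Lemmas~\ref{lem:rip} and~\ref{lem:uniform}, so that only $V_0$ is random. The lemmas of this section are proved in Appendix~\ref{app:rank}.

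\subsection{Local coordinates}

We view ALS as a map on $r$-dimensional subspaces of $\R^d$, represented by orthonormal bases. At a point $V$ with $\rho>0$ we use the chart
\[
\chi_V(h)=\col(V+h\Lambda^{-1}),\qquad h\in T_V,
\]
and the self-adjoint operator
\[
L_Vh=(R^\top Rh-hK)(K+\tau I)^{-1}
\]
on $T_V$. Its eigenvalues are
\begin{equation}\label{eq:spec}
\frac{\sigma+\tau}{\kappa+\tau}-1,\qquad \sigma\in\operatorname{spec}\big(R^\top R|_{(\col V)^\perp}\big),\quad\kappa\in\operatorname{spec}K .
\end{equation}
They lie in $[-1,1/\nu]$, so $\|L_V\|\le1$. Primed quantities belong to a second point $V'$.

\begin{lemma}\label{lem:chart}
Let $\col V'=\chi_V(h_0)$ with $|h_0|\le c\sqrt\beta$. Then $\Theta=\chi_{V'}^{-1}\circ\chi_V$ is defined for $|h|\le1$, and its first two derivatives are bounded by $C$. The ratio $\tau'/\tau$ and all singular values of $J=\dd\Theta(h_0)$ are $1+O(|h_0|/\sqrt\beta)$. Moreover,
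\begin{gather}
|a+L_Vh_0|\le2|a'|+M|h_0|^2,\label{eq:t1}\\
\ip{Jh,L_{V'}Jh}=\ip{h,L_Vh}+O_\gamma(|a|+|h_0|)\,|h|^2.\label{eq:t2}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:local}
Let $V'$ be the ALS successor of $V$. Then $\col V'=\chi_V(h_0)$ with $|h_0|\le C|g|$. Let $\Phi_V$ be the ALS map written from the chart $\chi_V$ to the chart $\chi_{V'}$. It is defined for $|h|\le1/M$, where $\|\dd^2\Phi_V\|\le M$, and $\Phi_V(0)=0$. The singular values of $\dd\Phi_V(0)$ lie in $[1/2,2]$, and
\[
\dd\Phi_V(0)=J(I+\beta L_V)+O_\gamma(|a|+\delta^{1/3}).
\]
\end{lemma}

\subsection{Leaving a plateau}

We call an interval $[t_0,t_1]$ of times a \emph{plateau} of an orbit if
\[
f(V_{t_1+1})\ge(1-\zeta^2)f(V_{t_0})>0 .
\]

\begin{lemma}\label{lem:plateau}
Let $[t_0,t_0+\ell]$ be a plateau of the orbit $(V_t)$, and put $V=V_{t_0}$.
\begin{itemize}
\item[i)] We have $|a|\le C\zeta$ throughout the plateau. At $V$, the matrix $\Xs^\top\Xs$ has an eigenvalue in $[\rho^2/(2r),2\rho^2]$, and $\lambda_{\max}(L_V)\ge\beta/2$.
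\item[ii)] Suppose that a second orbit has the same plateau and equals $\chi_V(h)$ at time $t_0$, where $|h|\le\sqrt\zeta$ and $\ip{h,L_Vh}\ge\beta|h|^2/4$. Then $|h|\le(1+c\beta^2)^{-\ell}$.
\end{itemize}
\end{lemma}

For $p\ge2$, let $\mathcal G_p$ be the set of $x\in\R^{d\times r}$ with $|x|\le p$, $\sigma_{\min}(x)\ge1/p$ and $\rho(\col x)\ge1/p$.

\begin{proposition}\label{prop:three}
Let $p\ge Cd/\eta$. There is $M_1=M_1(r,\gamma)$ for which the following event has probability at most $\eta/2$: the matrix $V_0$ lies in $\mathcal G_p$, and its orbit has a plateau $[t_0,t_0+\ell]$ with $\ell\ge M_1(t_0+\log p)$ for some $t_0\ge0$.
\end{proposition}

\begin{proof}
Fix $t_0$ and $\ell$. Let $\Omega$ be the set of $x\in\mathcal G_p$ whose orbit $V_t(x)$ has the plateau $[t_0,t_0+\ell]$. For $x_1\in\Omega$ consider
\[
\Psi(x)=\chi^{-1}_{V_{t_0}(x_1)}\big(\col V_{t_0}(x)\big).
\]
This is the map $x\mapsto Px(V^\top x)^{-1}\Lambda$, where $V$ is an orthonormal basis of $\col x_1$, followed by $t_0$ maps from Lemma~\ref{lem:local}. Here $\|\Lambda\|\le2p$, because $\rho\ge1/p$ and $\nu\ge1$. By the chain rule there is a number $N\ge2^{t_0}p$, with $\log N\le M(t_0+\log p)$ and independent of $x_1$, that has the following properties. The map $\Psi$ is defined on the ball of radius $1/N$ about $x_1$, its first two derivatives there are bounded by $N$, and $\dd\Psi(x_1)$ has a right inverse of norm at most $N$.

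Put $\varrho=\zeta N^{-3}$ and write $V_0=\sqrt{1-\varrho^2}\,G+\varrho\,G'$ with independent standard Gaussian matrices $G,G'$. Then $\mathbb P(|G'|>N)\le rd/N^2$. Condition on $G$, and let $\Omega'$ be the part of $\Omega$ within distance $\varrho N$ of $\sqrt{1-\varrho^2}\,G$. Its diameter is at most $2\zeta N^{-2}$. If it is not empty, pick $x_1\in\Omega'$. Choose a unit matrix $e$ such that $\dd\Psi(x_1)e$ is a top eigenvector of $L_{V_{t_0}(x_1)}$ of norm at least $1/N$.

Let $x$ and $\tilde x=x+\alpha e$ both lie in $\Omega'$. Then $|\Psi(x)|,|\Psi(\tilde x)|\le2\zeta/N$ and
\[
\Psi(\tilde x)-\Psi(x)=\alpha\big(\dd\Psi(x_1)e+O(\zeta/N)\big).
\]
Pass to the chart at $V_{t_0}(x)$ by Lemma~\ref{lem:chart} with $h_0=\Psi(x)$. In that chart, $V_{t_0}(\tilde x)$ has a coordinate $h$ which equals $\alpha J\,\dd\Psi(x_1)e$ up to relative error $O(\zeta)$. Thus $|\alpha|/(2N)\le|h|\le\sqrt\zeta$. By \eqref{eq:t2} and Lemma~\ref{lem:plateau}~i),
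\[
\ip{h,L_{V_{t_0}(x)}h}\ge(\beta/2-O_\gamma(\zeta))|h|^2\ge\beta|h|^2/4 .
\]
Lemma~\ref{lem:plateau}~ii) now gives $|\alpha|\le2N(1+c\beta^2)^{-\ell}$.

This bounds the diameter of the intersection of $\Omega'$ with every line parallel to $e$. On such a line, the conditional density of $V_0$ is at most $1/\varrho$. Therefore
\[
\mathbb P(V_0\in\Omega)\le rd/N^2+2\zeta^{-1}N^4(1+c\beta^2)^{-\ell}.
\]
For $\ell=\lceil M_1(t_0+\log p)\rceil$ with $M_1$ large, this is at most $\eta2^{-t_0-2}$. Every initial part of a plateau is a plateau, so it remains to sum over $t_0$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:r}}

From now on $M$ may also depend on $\zeta$ and $M_1$. By \eqref{eq:U} and \eqref{eq:u1},
\[
|U_{t+1}V_t^\top-\Xs|^2=\rho_t^2(1+|Z|^2)\le M\rho_t^2 .
\]
By \eqref{eq:s1} and the monotonicity of $f$, we have $\rho_{t'}\le2\rho_t$ for $t'\ge t$. Fix $\varepsilon$ and put $p=Md/(\eta\varepsilon)$. It suffices to bound the first time at which $\rho_t<1/p$, and we may assume that this time is positive. With probability at least $1-\eta/2$ we have $|V_0|\le p$ and $\sigma_{\min}(V_0)\ge1/p$, so that $V_0\in\mathcal G_p$. We also exclude the event of Proposition~\ref{prop:three}.

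Divide $(0,\infty)$ into the bins $\big((1-\zeta^2)^{i+1},(1-\zeta^2)^i\big]$, $i\in\mathbb Z$. As long as $\rho_t\ge1/p$, the nonincreasing sequence $f(V_t)$ meets at most $M\log p$ bins. Call a bin slow if the sequence spends at least two consecutive times in it. Those times, except the last, form a plateau. By Lemma~\ref{lem:plateau}~i) and \eqref{eq:s1}, a slow bin lies within a factor $C$ of $\beta\sigma$, where $\sigma$ is one of the at most $r$ nonzero eigenvalues of $\Xs^\top\Xs$. Hence there are at most $C\zeta^{-2}$ slow bins.

Crossing a slow bin multiplies $t+\log p$ by at most $M$. Crossing any other bin adds one to it. The total time is therefore at most $M^{C\zeta^{-2}}\cdot M\log p$, which proves the theorem for fixed $\varepsilon$. To obtain all $\varepsilon$ at once, apply this with accuracy $2^{-i}$ and failure probability $\eta2^{-i}$ for $i\ge1$. \qed

\section{Discussion}

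For elongated matrices of fixed rank, randomly initialized ALS needs, to first order, no more measurements than identifiability does. Several questions remain open. We do not determine the best constant for square matrices, and we do not prove that the term $n^{2/3}D^{1/3}$ in \eqref{eq:samples} is necessary. The constant in Theorem~\ref{thm:r} grows at least exponentially in our bound on the number of plateaus, and a polynomial dependence on $r$ and $1/\gamma$ would need a finer argument. Finally, the upper bound on $m$ in that theorem serves mainly to make the ALS map locally invertible. It would be interesting to remove it.

\appendix

\section{Proofs of concentration inequalities}\label{app:conc}

We use standard tail bounds for $\chi^2$ variables, Gaussian matrices and Lipschitz functions on the sphere \cite{Ve}. We also need two facts about an $m\times rn$ matrix $B$ with independent $\mathcal N(0,1/m)$ entries. First, by \cite[Theorem II.13]{DS},
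\begin{equation}\label{eq:smin}
\mathbb P\big(\sigma_{\min}(B)\le1-\sqrt\mu-t\big)\le e^{-mt^2/2}.
\end{equation}
Second, if $x\ne0$ is independent of $B$, then by \cite[Theorem 3.2.12]{Mu}
\begin{equation}\label{eq:wishart}
\frac{m|x|^2}{\ip{x,(B^\top B)^{-1}x}}\sim\chi^2_{k+1}.
\end{equation}
Each estimate below for fixed parameters holds with probability at least $1-Ce^{-C'D}$. The constant $C'$ can be taken as large as the union bounds require, at the cost of larger implied constants and a smaller $c_0$.

\subsection{Proof of Lemma~\ref{lem:uniform}}

\textbf{A fixed pair.} Since $EV=0$, the map $B=B_V$ and the vector $\xi$ are independent, with independent $\mathcal N(0,1/m)$ entries. We have $1-\sqrt\mu\ge\beta/2$ and $m\beta^2\ge D/c_0^2$. So \eqref{eq:smin} gives $\sigma_{\min}(B)\ge\beta/4$. Also, $m|\omega|^2\sim\chi_k^2$, independently of $B$.

Given $B$, the vector $Z$ is centered Gaussian with covariance $(mB^\top B)^{-1}$. Hence \eqref{eq:wishart} gives $|Z|^2=r\nu(1+O(\delta))$. Replacing $B$ by $BO$, with $O$ orthogonal on $\R^{n\times r}$, preserves the law of $(B,\xi)$ and turns $Z$ into $O^\top Z$. Thus $Z/|Z|$ is distributed as a normalized Gaussian $n\times r$ matrix. It follows that
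\[
Z^\top Z=\frac{|Z|^2}{r}\big(I+O(\sqrt{D/n})\big),\qquad |P_{\mathcal U}Z|\le C|Z|\sqrt{D/n}.
\]
This proves \eqref{eq:u1}.

Decompose $\mathcal T=\mathcal T_1\oplus\R E\oplus\mathcal T_2$ orthogonally, where
\[
\mathcal T_1=\{T\in\mathcal T:TP=0\},\qquad \mathcal T_2=\{T\in\mathcal T:TV=0,\ T\perp E\}.
\]
These spaces are determined by $Z$ and have dimensions at most $2r^2$ and $2rd$.

A unit element of $\mathcal T_1$ has the form $WV^\top$ with $W\perp Z$ and $|W|=1$. Given $Z$, the law of $(B,\xi)$ is invariant under $B\mapsto BO$ for all $O$ that fix $Z$. So, if $W$ is determined by $Z$, we may replace it in $|BW|^2$ and $\ip{BW,\xi}$ by a uniformly random unit element of $Z^\perp$. We have $\|B\|+|\xi|\le C$ and $\tr(B^\top B)=rn(1+O(\delta))$. Concentration on the sphere then gives $|BW|^2=1+O(\delta)$ and $\ip{BW,\xi}=O(\delta)$. Apply this to an orthonormal basis of $\mathcal T_1$ and to its normalized pairwise sums. Together with $|\xi|^2=1+O(\delta)$, this proves the first part of \eqref{eq:u2} on $\mathcal T_1\oplus\R E$.

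Given $(B,\xi)$, the restriction of $\A$ to $\mathcal T_2$ is again a Gaussian matrix. It is therefore an isometry up to $O(\sqrt{D/m})$. Its composition with the projection onto the $O(1)$-dimensional space $\A(\mathcal T_1)+\R\xi+\R\omega$ has norm $O(\sqrt{D/m})$. This gives the first part of \eqref{eq:u2} on all of $\mathcal T$. It also gives $\ip{\A(T),\omega}=O(\delta\beta|T|)$ on $\mathcal T_2$. Since $\omega\perp\A(\mathcal T_1)$ and $\ip{\xi,\omega}=|\omega|^2$, the second part follows.

\textbf{All pairs.} The admissible pairs form a bounded subset of a space of dimension $2rd$. They have a net of mesh $(d/(en))^{C_2}$ with at most $e^{CC_2D}$ points, and we apply the estimates above on this net. By Lemma~\ref{lem:rip}, the maps $V\mapsto B_V$ and $E\mapsto\xi$ are $C$-Lipschitz. Since $\beta\ge\delta\ge\sqrt{d/m}$, we can choose $C_2$ so that the mesh is at most $\delta\beta^{C}/C$ for any prescribed constant $C$.

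The bound $\|B_V^+\|\le C/\beta$ then extends to all $V$. Consequently $Z$ and $\omega$ are $C\beta^{-C}$-Lipschitz, and \eqref{eq:u1} extends to all pairs. By \eqref{eq:u1}, the singular values of $(I-P_{\mathcal U})Z$ are at least $c$. So the orthogonal projection $\Pi$ onto $\mathcal T$ is $C\beta^{-C}$-Lipschitz too. The same is true of $\A\Pi$, because elements of $\mathcal T$ have rank at most $2r$. Hence \eqref{eq:u2} extends as well. \qed

\subsection{Proof of Lemma~\ref{lem:hessian}}

Fix $v$ and $h$. Write $B=B_v$, $G=B_h$, $u=u(v)$ and $x=G^\top w$. Let $Q$ be the projection onto the orthogonal complement of the range of $B$. Differentiating the normal equations along $v+th$ gives
\begin{equation}\label{eq:udot}
\dd u(v)h=(B^\top B)^{-1}x-B^+Gu .
\end{equation}
The residual thus has derivative $-QGu-(B^+)^\top x$. The first derivative of $f$ along this line is $-\ip{w,Gu}$. Hence
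\begin{equation}\label{eq:hess}
\ip{h,\nabla^2f(v)h}=|QGu|^2-|(B^+)^\top x|^2+2\ip{x,B^+Gu}.
\end{equation}

Here $E=\us e^\top$ with $e=P\vs/s$. Put $b=\ip{h,e}$, so that $bs=\ip{h,\vs}$. Then $G=b\,\xi\us^\top+G_1$, where $G_1$ is independent of $(B,\xi)$ and has independent $\mathcal N(0,\Gamma/m)$ rows, with $\Gamma=I-b^2\us\us^\top$. By \eqref{eq:U} and \eqref{eq:u1},
\[
\ip{\us,u}=\lambda+O(\delta),\qquad \ip{u,\Gamma u}=\nu s^2+O(\lambda^2+\delta/\beta),\qquad |u|^2\le C/\beta .
\]

\textbf{First term.} We have $QGu=b\ip{\us,u}\omega+QG_1u$. Given $(B,\xi)$, the second summand is an isotropic Gaussian vector in dimension $k$ with variance $\ip{u,\Gamma u}/m$ per coordinate. The cross term is $O(|\omega||u|\sqrt{D/m})=O(\delta)$. Since $\beta\nu=\mu$, we get
\[
|QGu|^2=\mu s^2+O(\beta\lambda^2+\delta).
\]

\textbf{Second term.} Given $(B,\xi)$, the vector $x$ is Gaussian with mean $sb|\omega|^2\us$ and covariance $s^2|\omega|^2\Gamma/m$. Thus $|x|^2=\beta^2b^2s^2+\beta\mu s^2+O(\beta\delta)$. This conditional law depends only on $|\omega|$, which is independent of $B$. So $x$ is independent of $B$, and \eqref{eq:wishart} yields
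\[
|(B^+)^\top x|^2=\beta^{-1}|x|^2(1+O(\delta))=\beta\ip{h,\vs}^2+\mu s^2+O(\delta).
\]

\textbf{Third term.} We have $B^+Gu=b\ip{\us,u}Z+B^+G_1u$ and
\[
\ip{x,Z}=sb|\omega|^2\ip{\us,Z}+O\big(|\omega||Z|\sqrt{D/m}\big)=O(\delta).
\]
Given $(B,\xi)$, the vector $x$ depends only on $QG_1$, which is independent of $B^+G_1$. Hence $\ip{x,B^+G_1u}=O(|(B^+)^\top x|\,|u|\sqrt{D/m})=O(\delta)$.

The two terms $\mu s^2$ cancel in \eqref{eq:hess}, which proves the Hessian estimate. In \eqref{eq:udot}, the first term has norm at most $\|B^+\|\,|(B^+)^\top x|\le C/\beta$. Moreover, $G_1u=\ip{u,\Gamma u}^{1/2}\tilde\xi$, where $\tilde\xi$ is a copy of $\xi$ independent of $B$. As for $Z$, we have $|B^+\tilde\xi|\le C\sqrt\nu$. Hence $|B^+Gu|\le C/\beta$.

Finally, on the events of Lemmas~\ref{lem:rip} and~\ref{lem:uniform}, the right-hand sides of \eqref{eq:udot} and \eqref{eq:hess} are $C\beta^{-C}$-Lipschitz in $(v,h)$. The net argument of the previous proof makes both estimates uniform. \qed

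\section{Proofs of the lemmas on single steps and on the initialization}\label{app:step}

\subsection{Proof of Lemma~\ref{lem:step}}

The first two claims in \eqref{eq:s1} follow from \eqref{eq:U}, \eqref{eq:scale} and \eqref{eq:u1}. The same relations give
\[
\hat U^\top Z/\sqrt\nu=\Lambda^{-1}+O(\delta),\qquad E^\top\hat U=\sqrt\nu\,a+O(\delta/\sqrt\nu).
\]
Put $j=V\Lambda^{-1}/\sqrt r$. For an arbitrary unit matrix $\Delta$, write
\[
\hat U\Delta^\top=T+xZV^\top/\sqrt\nu,\qquad T\in\mathcal T,\quad x\in\R .
\]
Then
\[
x=\frac{\ip{j,\Delta}}{\sqrt r}+O(\delta),\qquad |T|^2=1-rx^2+O(\delta),\qquad
\ip{T,E}=\sqrt\nu\ip{a,\Delta}+O(\delta/\sqrt\nu).
\]
Since $B_VZ\perp\omega$, we have $\ip{g,\Delta}=\ip{\A(T),\omega}/\sqrt\nu$. So \eqref{eq:u2} proves the formula for $g$.

Next, $E\in\mathcal T$ and $B_VZ=\xi-\omega$. By \eqref{eq:u1}, \eqref{eq:u2} and polarization, $|B_VZ|^2=\mu+O(\delta)$ and $\ip{\A(T),B_VZ}=\mu\ip{T,E}+O(\delta)$. Using $\mu/\nu=r\beta$, we find
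\[
\ip{\Delta,H\Delta}=1-rx^2+2\mu x\ip{a,\Delta}+r\beta x^2+O(\delta).
\]
In other words, $H=H_0+O(\delta)$ with
\[
H_0=I-\mu\,j\otimes j+\frac{\mu}{\sqrt r}(j\otimes a+a\otimes j).
\]
We have $j\perp T_V$ and $a\in T_V$. On the span of $j$ and $a$, in the corresponding orthonormal basis, $H_0$ has the matrix
\[
\begin{pmatrix}\theta&\vartheta\\ \vartheta&1\end{pmatrix},\qquad \theta=1-\mu|j|^2\ge\beta,\qquad \vartheta=\mu|j||a|/\sqrt r ,
\]
with the obvious modification if $a=0$. On the orthogonal complement it is the identity. From $|Y\Lambda^{-1}|^2=\tau r(1-|j|^2)$ we get $|a|^2\le r\theta/\nu$. Hence
\[
\vartheta^2\le r\mu\beta\,\theta\le\min(\theta/4,\ r\theta^2).
\]
The determinant is thus at least $3\theta/4$. Inverting the $2\times2$ matrix gives $\|H_0^{-1}\|\le C/\beta$, $\|H_0^{-1}P\|\le C$ and $PH_0^{-1}P=P+O(|a|^2/\beta)$. Since $H^{-1}=(I+O(\delta/\beta))H_0^{-1}$, this proves \eqref{eq:s2}.

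The second half-step lowers the loss by $\frac\tau2\ip{g,H^{-1}g}\ge c\tau|g|^2$, and $f(V)\asymp\beta^2\tau$. This proves \eqref{eq:descent}. For small $\beta$ we have $|\Delta|<1$, so $V^+$ has full rank. For $r=1$ we have $B_vu\ne0$, so the residual is already shorter than $y$, and therefore $v^+\ne0$. \qed

\subsection{Proof of Lemma~\ref{lem:derivative}}

Since $U(h)$ minimizes the loss, the chain rule gives $Pg(h)=-\nabla f_V(h)$. The normal equations give $(V+h\Lambda^{-1})^\top g(h)=0$, and hence $|V^\top\dot g|\le|g|$. Therefore $\dot g=-\nabla^2f_V(0)h+O(|g|)$. By Lemma~\ref{lem:rip}, $\|\dot H\|\le C|\dot U|/\sqrt\tau$. Both claims now follow from $\dot\Delta=H^{-1}(\dot g-\dot H\Delta)$, the bound $|\Delta|\le C|g|$, and \eqref{eq:s2}. \qed

\subsection{Proof of Lemma~\ref{lem:half}}

Write $G_uv=\A(uv^\top)$. For orthonormal $u,h\in\mathcal S$, the assumption gives
\[
G_u^\top G_u=I+O(\delta'),\qquad G_u^\top G_h=O(\delta'),\qquad G_h^\top y=\Xs^\top h+O(\delta'),
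\]
and the last relation also holds with $u$ in place of $h$. The map $F$ is homogeneous of degree one. Hence $\dd F(u)u=F(u)=\Xs^\top u+O(\delta')$, and
\[
\dd F(u)h=(G_u^\top G_u)^{-1}\big(G_h^\top y-(G_h^\top G_u+G_u^\top G_h)F(u)\big)=\Xs^\top h+O(\delta').
\]
So $\dd F=\Xs^\top+O(\delta')$ on $\mathcal S\setminus\{0\}$. Since $F$ is continuous at $0$, the Lipschitz bound follows. Finally, $F(t\us)=t\vs$. \qed

\subsection{Proof of Lemma~\ref{lem:seed}}

If the start lies in $\R^d$, write it as $\alpha_0\vs+z$ with $z\perp\vs$, and put $x(\alpha)=\alpha\vs+z$. By Markov's inequality, $|z|\le\sqrt{d/\eta}$ with probability at least $1-\eta$.

If the start lies in $\R^n$, write it as $\alpha_0\us+z$ with $z\perp\us$, and put $x(\alpha)=F(\alpha\us+z)$. The matrices with columns in $\mathcal S=\R\us+\R z$ form a $2d$-dimensional space that is independent of $\A$. With probability at least $1-\eta$, inequality \eqref{eq:rip} therefore holds on this space with
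\[
\delta'=C\sqrt{(d+\log(1/\eta))/m}\le C\sqrt{D/m}.
\]
By \eqref{eq:samples}, this is as small a constant as we wish. Lemma~\ref{lem:half} gives the first part of \eqref{eq:seed}, and also $|x(\alpha)|\le|\alpha|+C\delta'|z|$. The second part follows because $|z|\le\sqrt{n/\eta}$ with probability at least $1-\eta$. \qed

\section{Proofs of the lemmas for higher rank}\label{app:rank}

We begin with smoothness bounds. For $h\in T_V$ with $|h|\le1$, put $V(h)=V+h\Lambda^{-1}$. Then
\[
\Xs=YV(h)^\top+\sqrt\tau\,X(h),\qquad X(h)=(R-Y\Lambda^{-1}h^\top)/\sqrt\tau .
\]
By \eqref{eq:scale}, $V(h)$ and $X(h)$ are affine in $h$ with bounded coefficients. Since $V(h)^\top V(h)\succeq I$, we have $\|B_{V(h)}^+\|\le C/\beta$. Moreover,
\[
\frac{U(h)-Y}{\sqrt\tau}=B_{V(h)}^+\A(X(h)),\qquad
\frac{w(h)}{\sqrt\tau}=\big(I-B_{V(h)}B_{V(h)}^+\big)\A(X(h)).
\]
It follows that $f_V$, $\hat U$, $H$, $g$ and their first three derivatives are bounded by $M$ on the unit ball. By \eqref{eq:s2}, the same holds for $\Delta$ on the ball of radius $1/M$. With the identity in place of $\A$, we get the same bounds on the unit ball for
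\[
\varphi_V(h)=\rho(\chi_V(h))^2/(2\tau).
\]
For $W\in T_V$, expanding the projection onto $\col(V+W)$ gives
\[
\rho(\col(V+W))^2=\rho^2-2\ip{R^\top Y,W}+|YW^\top|^2-|RW|^2+O(|W|^3).
\]
Therefore
\begin{equation}\label{eq:phi}
\nabla\varphi_V(0)=-a,\qquad \nabla^2\varphi_V(0)=-L_V .
\end{equation}
By \eqref{eq:s1}, $|f_V-\beta\varphi_V|\le M\delta$ on the unit ball. Taking second differences with step $\delta^{1/3}$, we conclude that
\begin{equation}\label{eq:interp}
\nabla^2f_V(0)=-\beta L_V+O_\gamma(\delta^{1/3}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:chart}}

A change of orthonormal basis changes a chart by an isometry. We may therefore take $V'=(V+W_0)N^{-1/2}$, where $W_0=h_0\Lambda^{-1}$ and $N=I+W_0^\top W_0$. We have $\rho'=|(R-YW_0^\top)P'|$, $\|P'-P\|\le C|h_0|$ and $|YW_0^\top|\le\rho\sqrt\nu|h_0|$. This proves the claim on $\tau'/\tau$.

The coordinate of $\chi_V(h)$ in the new chart is
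\[
\Theta(h)=P'V(h)\big(V'^\top V(h)\big)^{-1}\Lambda'=P'(h-h_0)\big(I+\Lambda^{-2}h_0^\top h\big)^{-1}\Gamma,
\]
where $\Gamma=\Lambda^{-1}N^{1/2}\Lambda'$. Since $Y'N^{1/2}=Y+RW_0$, the bounds \eqref{eq:scale} give
\[
\Gamma\Gamma^\top=\Lambda^{-1}\Big(N+\frac{(Y+RW_0)^\top(Y+RW_0)}{\tau'}\Big)\Lambda^{-1}=I+O(|h_0|/\sqrt\beta).
\]
The claims on $\Theta$ and $J$ follow.

Now differentiate $\tau\varphi_V=\tau'\varphi_{V'}\circ\Theta$ at $h_0$ and use \eqref{eq:phi}. The first derivative gives
\[
a+L_Vh_0+O_\gamma(|h_0|^2)=(\tau'/\tau)J^*a' .
\]
This proves \eqref{eq:t1} and shows that $|a'|\le M(|a|+|h_0|)$. The second derivative gives
\[
\ip{h,L_Vh}+O_\gamma(|h_0||h|^2)=(\tau'/\tau)\big(\ip{Jh,L_{V'}Jh}+\ip{a',\dd^2\Theta(h_0)[h,h]}\big),
\]
which proves \eqref{eq:t2}. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

The successor of $\chi_V(h)$ is spanned by $V+(h+\Delta(h))\Lambda^{-1}$. Its coordinate in the chart $\chi_V$ is
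\[
\psi(h)=\big(h+P\Delta(h)\big)\big(I+\Lambda^{-1}V^\top\Delta(h)\big)^{-1}.
\]
Thus $h_0=\psi(0)$ satisfies $|h_0|\le C|g|\le C\beta^{3/2}$, and $\Phi_V=\Theta\circ\psi$ has the stated smoothness. For a unit direction $h$,
\[
\dd\psi(0)h=h+P\dot\Delta+O\big(|g|(1+|\dot\Delta|)\big).
\]
As in \eqref{eq:udot},
\[
\dot U=(B_V^*B_V)^{-1}B_{h\Lambda^{-1}}^*w-\sqrt\tau\,B_V^+\A(\hat Uh^\top).
\]
Since $|w|\le C\beta\sqrt\tau$, this gives $|\dot U|/\sqrt\tau\le C/\beta$. Hence $\epsilon_h\le C|g|/\beta\le C\sqrt\beta$. Also $\|\nabla^2f_V(0)\|\le2\beta$ by \eqref{eq:interp}. Lemma~\ref{lem:derivative} now yields $|P\dot\Delta|\le C\sqrt\beta$ and $|\dot\Delta|\le C/\sqrt\beta$. Therefore $\dd\psi(0)=I+O(\sqrt\beta)$, with a constant that depends only on $r$. The singular values of $J$ are $1+O(\beta)$. For small $\gamma_0$, those of $\dd\Phi_V(0)=J\,\dd\psi(0)$ thus lie in $[1/2,2]$.

Finally, $|g|\le|a|+C\delta$. So Lemma~\ref{lem:derivative}, \eqref{eq:s2} and \eqref{eq:interp} give $P\dot\Delta=\beta L_Vh+O_\gamma(|a|+\delta^{1/3})$. This proves the last claim. \qed

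\subsection{Proof of Lemma~\ref{lem:plateau}}

\textbf{Part i).} At every time of the plateau, \eqref{eq:descent} gives $|g|\le C\beta\zeta$. By \eqref{eq:s1}, it follows that $|a|\le C\zeta$ and $\tau=\tau_{t_0}(1+O(\zeta^2))$. Put $S=\Xs^\top\Xs$. With respect to $\col V\oplus(\col V)^\perp$,
\[
S+\tau I=\begin{pmatrix}K+\tau I&Y^\top R\\ R^\top Y&R^\top R+\tau I\end{pmatrix},
\]
and
\[
\big\|(R^\top R+\tau I)^{-1/2}R^\top Y(K+\tau I)^{-1/2}\big\|\le|a| .
\]
So $S+\tau I$ lies between $1-|a|$ and $1+|a|$ times its block diagonal part in the semidefinite order. Every eigenvalue of a diagonal block is thus within a factor $1+O(\zeta)$ of an eigenvalue of $S+\tau I$. The top eigenvalue of $R^\top R$ lies in $[\rho^2/r,\rho^2]$. For small $\zeta$, this proves the claim on the spectrum of $S$.

The columns of $R$ and $Y$ lie in the $r$-dimensional space $\mathcal U$, and $Y$ has $r$ columns. Hence $\tau|a|\ge\rho\,\sigma_{\min}(Y\Lambda^{-1})$. For the smallest eigenvalue $\kappa$ of $K$, this reads $\kappa/(\kappa+\tau)\le\nu|a|^2$. By \eqref{eq:spec},
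\[
\lambda_{\max}(L_V)\ge\frac1{r\nu}-O_\gamma(\zeta^2)\ge\frac\beta2 .
\]

\textbf{Part ii).} By the above and \eqref{eq:spec}, throughout the plateau the spectrum of $L_t=L_{V_t}$ is within $O(\zeta)$ of the fixed set
\[
\Big\{\frac{\sigma+\tau_{t_0}}{\tilde\sigma+\tau_{t_0}}-1:\ \sigma,\tilde\sigma\in\operatorname{spec}S\Big\}.
\]
This set has at most $(r+1)^2$ elements. We can therefore fix $b\in[\beta/8,\beta/4]$ at distance at least $c\beta$ from all these spectra. Put $Q_t(h)=\ip{h,L_th}-b|h|^2$ and $h_+=(I+\beta L_t)h$. If $h$ has coefficients $h_i$ in an eigenbasis of $L_t$ with eigenvalues $l_i$, then
\[
Q_t(h_+)-(1+\beta b)^2Q_t(h)=\sum_i\beta(l_i-b)^2(2+\beta l_i+\beta b)h_i^2\ge c\beta^3|h|^2 .
\]
If $Q_t(h)\ge0$, we also have $|h_+|\ge\ip{h_+,h}/|h|\ge(1+\beta b)|h|$.

Let $t$ and $t+1$ belong to the plateau, and suppose that $Q_t(h)\ge0$ and $|h|\le\sqrt\zeta$. By Lemma~\ref{lem:local}, $\Phi_{V_t}(h)=Jh_++O_\gamma(\sqrt\zeta\,|h|)$, and the corresponding $h_0$ has norm $O(\zeta)$. For small $\zeta$, Lemma~\ref{lem:chart} then gives
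\begin{equation}\label{eq:cone}
Q_{t+1}(\Phi_{V_t}(h))\ge0,\qquad (1+c\beta^2)|h|\le|\Phi_{V_t}(h)|\le3|h| .
\end{equation}
Suppose in addition that $h$ is the coordinate of the second orbit at time $t$. Both orbits satisfy $|a|\le C\zeta$, so \eqref{eq:t1}, applied with $h$ in place of $h_0$, yields
\[
b|h|\le|L_th|\le M\zeta .
\]
Hence $|h|\le\sqrt\zeta/3$ for small $\zeta$, and the coordinate at time $t+1$ again has norm at most $\sqrt\zeta$. The hypothesis gives $Q_{t_0}(h)\ge0$ at the start. By induction, \eqref{eq:cone} applies $\ell$ times, and the initial coordinate satisfies $(1+c\beta^2)^\ell|h|\le\sqrt\zeta\le1$. \qed

\end{document}
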